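\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\ep}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bf A Short Proof of the Gaussian Limit for Graph-Based Scan Statistics With Repeated Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based change-point tests are calibrated through the Gaussian limits of edge-count processes under random permutation. Han, Zhang and Song established such a limit for data with repeated measurements. We give a short, self-contained proof of their theorem. The main step is to reveal the individuals from the most influential to the least influential. In this order, a one-line bounded-difference estimate controls the quadratic variation of the resulting martingale. The proof needs no Stein bound, no subgraph counts and no permutation moment beyond the second, and it quotes no central limit theorem. It also gives the limiting covariance functions. A separate short argument proves their consistency theorem without its maximum-degree assumption and adds a rate for the estimated change-point.
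\end{abstract}

\section{Introduction}

Change-point detection asks whether, and where, the distribution of an ordered sample changes. Graph-based methods join similar observations by edges and compare the numbers of edges on the two sides of each candidate split \citep{chen2015,chu2019}. Their analytical $p$-values rest on the asymptotic normality of these counts under the permutation null distribution. A proof of normality has to handle two kinds of dependence: edges share endpoints, and positions are sampled without replacement.

Several approaches are available. Moment methods \citep{daniels1944,friedman1979,pham1989} classify the configurations of edges that contribute to moments of every order. Methods based on Stein's bounds \citep{chen2015,chu2019,zhu2021} first treat independent labels and then recover the permutation distribution by conditioning. Martingale methods follow the counts as the split moves along the sequence. \citet{janson2023} does this in continuous time for the number of edges among the vertices seen so far. \citet{wu2026} work directly under the permutation distribution and obtain a joint functional limit for several weighted graphs under a spectral condition and a degree condition. These two papers are the closest to ours.

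Recently, \citet{han2025} extended the graph-based framework to repeated measurements, using two between-individual statistics and one within-individual statistic. Their main result, Theorem~1 of that paper, gives the Gaussian limits of these processes. Their Theorem~2 identifies the covariance functions, and their Theorem~3 shows that the resulting test and estimator are consistent.

\subsection{Our Contributions}

We prove the main theorem of \citet{han2025} at full strength in three steps.
\begin{enumerate}
\item After centering, each statistic can be computed, up to sign, from either side of the split. Computing two statistics from opposite sides gives all their covariances in one line, with no overlapping pairs to count.
\item This covariance formula shows that a fixed split may be replaced by a binomial one. At a binomial split, the statistics are exactly linear and quadratic forms in independent variables.
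\item We reveal these variables in decreasing order of influence. Changing one of them then affects only martingale increments bounded by its own influence, so the quadratic variation concentrates.
\end{enumerate}
The third step is the main saving. A martingale indexed by the split meets the individuals in random order, and its quadratic variation needs a separate analysis. Our martingale is indexed by the individuals, so the order is ours to choose. The only limit theorem we quote is L\'evy's continuity theorem, with the Cram\'er--Wold device.

The ingredients have precedents. The centering is the $\mathcal U$-centering of \citet{szekely2014}. For the between-individual statistics, the representation and the covariance formulas in Lemma~\ref{lem:cov} appear in \citet{wu2026}. The binomial coupling is due to \citet{hajek1960}, and \citet{janson2023} also generates the ordering from independent uniform times. \citet{bfy2022} order the vertices when constructing a martingale for monochromatic edge counts, and then apply a quantitative martingale central limit theorem. Bounding a variance by changing one coordinate at a time goes back to \citet{efron1981} and is used for normal approximation by \citet{chatterjee2008}. The product argument that ends the proof of Lemma~\ref{lem:clt} is that of \citet{mcleish1974}. Our contribution is the short argument obtained by combining them through \eqref{eq:oneline} and \eqref{eq:key} below. Our descriptions of \citet{han2025} and \citet{wu2026} are based on their main texts, not on their supplementary files.

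Section~\ref{sec:stat} defines the statistics and gives their covariances. Section~\ref{sec:asym} states the limit theorems, numbered as in \citet{han2025}, and Section~\ref{sec:disc} discusses the scope of the argument. All proofs are in Section~\ref{sec:proofs}. The main theorem needs only Sections~\ref{pf:cov}--\ref{pf:main}.

\section{The Scan Statistics}\label{sec:stat}

There are $n\ge4$ individuals, each measured $\ell$ times, and $G$ is a simple graph on the $n\ell$ measurements. Its edges between different individuals form $G_\out$, and its edges within an individual form $G_\inn$. Let $D_{uv}$ count the edges joining individuals $u$ and $v$, so that $D_{uu}\le\ell^2$ counts those within $u$. Put $D_u=\sum_{v\ne u}D_{uv}$.

Given an ordering of the individuals, let $S_t$ be the set of the first $t$. Under the permutation null distribution, $G$ is fixed and the ordering is uniformly random. The edge counts are
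\[
R_{\out,1}(t)=\sum_{\substack{u<v\\ u,v\in S_t}}D_{uv},\qquad
R_{\out,2}(t)=\sum_{\substack{u<v\\ u,v\notin S_t}}D_{uv},\qquad
R_{\inn,1}(t)=\sum_{u\in S_t}D_{uu},
\]
together with $R_{\inn,2}(t)=|G_\inn|-R_{\inn,1}(t)$ and
\[
R_{\out,w}(t)=\frac{(n-t-1)R_{\out,1}(t)+(t-1)R_{\out,2}(t)}{n-2},\qquad
R_{\out,d}(t)=R_{\out,1}(t)-R_{\out,2}(t).
\]
Standardizing $R_{\out,w}(t)$, $R_{\out,d}(t)$ and $R_{\inn,1}(t)$ by their permutation means and standard deviations gives $Z_{\out,w}(t)$, $Z_{\out,d}(t)$ and $Z_\inn(t)$.

We describe these statistics through the centered arrays
\begin{gather*}
h_{uv}=D_{uv}-\frac{D_u+D_v}{n-2}+\frac{2|G_\out|}{(n-1)(n-2)}\quad(u\ne v),\\
a_u=D_u-\frac{2|G_\out|}{n},\qquad c_u=D_{uu}-\frac{|G_\inn|}{n}.
\end{gather*}
Since $\sum_uD_u=2|G_\out|$ and $\sum_uD_{uu}=|G_\inn|$, they satisfy
\begin{equation}\label{eq:zero}
\sum_{v\ne u}h_{uv}=0\ \text{ for every }u,\qquad \sum_ua_u=\sum_uc_u=0.
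\end{equation}
We say that $h$ has order $2$ and that $a$ and $c$ have order $1$. An array $f$ of order $k$ is indexed by the $k$-element sets $A$ of individuals. We write $f(S)=\sum_{A\subseteq S}f_A$ and, for arrays of the same order, $\langle f,g\rangle=\sum_Af_Ag_A$ and $\|f\|^2=\langle f,f\rangle$. With $(t)_k=t(t-1)\cdots(t-k+1)$, let
\[
K_k(s,t)=K_k(t,s)=\frac{(s)_k(n-t)_k}{(n)_{2k}},\qquad 0\le s\le t\le n.
\]

\begin{lemma}\label{lem:cov}
Subtracting the permutation means from $R_{\out,w}(t)$, $R_{\out,d}(t)$ and $R_{\inn,1}(t)$ leaves $h(S_t)$, $a(S_t)$ and $c(S_t)$, respectively. For $f,g\in\{h,a,c\}$ and $0\le s,t\le n$,
\[
\ep\{f(S_s)g(S_t)\}=
\begin{cases}
K_k(s,t)\langle f,g\rangle&\text{if $f$ and $g$ both have order $k$},\\
0&\text{if their orders differ}.
\end{cases}
\]
\end{lemma}
See Section~\ref{pf:cov} for the proof. Thus the three standardized statistics are
\begin{equation}\label{eq:Z}
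\frac{f(S_t)}{\|f\|\sqrt{K_k(t,t)}},\qquad (f,k)=(h,2),\ (a,1),\ (c,1),
\end{equation}
and their covariances depend on the graph only through $\varrho_n=\langle a,c\rangle/(\|a\|\,\|c\|)$.

\section{Asymptotics of the Scan Statistics}\label{sec:asym}

\subsection{Asymptotic Null Distributions}

For an edge $e$, let $A_e$ be the set of edges of $G$ that touch an individual touched by $e$, and let $B_e=\bigcup_{e'\in A_e}A_{e'}$. The hypotheses of \citet{han2025} are that $\ell$ is bounded, which we assume throughout, and the following. That paper writes $O(\cdot)$ for exact order. We write $\asymp$ for exact order and reserve $O(\cdot)$ for upper bounds.

\begin{condition}\label{con:1}
$|G_\out|\asymp n$ and $|G_\inn|\asymp n$.
\end{condition}
\begin{condition}\label{con:2}
$\|a\|^2=\sum_uD_u^2-4|G_\out|^2/n\asymp n$ and $\|c\|^2=\sum_uD_{uu}^2-|G_\inn|^2/n\asymp n$.
\end{condition}
\begin{condition}\label{con:3}
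$\sum_{e\in G_\out}|A_e||B_e|=o(n^{3/2})$.
\end{condition}

\begin{remark}\label{rem:hub}
Each of the $D_u$ edges of $G_\out$ at individual $u$ has $|B_e|\ge|A_e|\ge D_u$. The sum in Condition~\ref{con:3} is therefore at least $D_u^3$, and the condition implies
\begin{equation}\label{eq:hub}
\max_uD_u=o(\sqrt n).
\end{equation}
We use it in no other way, so \eqref{eq:hub} may replace it below.
\end{remark}

\begin{assumption}\label{ass:1}
There are constants $b_1,\dots,b_6$ such that
\[
\frac1n\Big(|G_\out|,\ \|a\|^2,\ \sum_{u\ne v}D_{uv}^2,\ |G_\inn|,\ \|c\|^2,\ \sum_uD_{uu}D_u\Big)\to(b_1,\dots,b_6).
\]
\end{assumption}
When $b_2,b_5>0$, this gives $\varrho_n\to\varrho=(b_6-2b_1b_4)/\sqrt{b_2b_5}$.

\begin{theorem}\label{thm:gauss}
Assume Conditions~\ref{con:1}--\ref{con:3}. The following limits hold under the permutation null distribution, in the sense of finite-dimensional distributions of processes indexed by $x\in(0,1)$.
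\begin{enumerate}
\item The pair $\big(Z_{\out,w}(\lfloor nx\rfloor),Z_{\out,d}(\lfloor nx\rfloor)\big)$ converges to a pair $(Z^*_{\out,w},Z^*_{\out,d})$ of independent centered Gaussian processes.
\item The pair $\big(Z_{\out,w}(\lfloor nx\rfloor),Z_\inn(\lfloor nx\rfloor)\big)$ converges to a pair $(Z^*_{\out,w},Z^*_\inn)$ of independent centered Gaussian processes.
\end{enumerate}
If Assumption~\ref{ass:1} also holds, the three processes converge jointly to a Gaussian limit in which $Z^*_{\out,w}$ is independent of $(Z^*_{\out,d},Z^*_\inn)$.
\end{theorem}

Parts 1 and 2 are the main theorem of \citet{han2025}, who state them under Assumption~\ref{ass:1} as well.

\begin{theorem}\label{thm:rho}
For $0<x\le y<1$, the limits in Theorem~\ref{thm:gauss} have covariance functions
\[
\rho^*_{\out,w}(x,y)=\frac{x(1-y)}{y(1-x)},\qquad
\rho^*_{\out,d}(x,y)=\rho^*_\inn(x,y)=\sqrt{\frac{x(1-y)}{y(1-x)}}.
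\]
Under Assumption~\ref{ass:1}, the cross-covariance function of $Z^*_{\out,d}$ and $Z^*_\inn$ is $\varrho\,\rho^*_\inn$.
\end{theorem}

Both theorems are deduced in Section~\ref{pf:main} from Lemma~\ref{lem:cov} and the next lemma, which is proved in Section~\ref{pf:clt}.

\begin{lemma}\label{lem:clt}
For each $n$, let $U_1,\dots,U_n$ be independent and let
\[
W=\sum_u\phi_u(U_u)+\sum_{u<v}\psi_{uv}(U_u,U_v),
\]
where each $\phi_u$ has mean zero and each $\psi_{uv}$ has mean zero in either argument when the other is fixed. Let $\epsilon_u$, the influence of $u$, be the sum of the supremum norms of the terms that involve $U_u$. If
\[
\sum_u\epsilon_u^2=O(1),\qquad \max_u\epsilon_u\to0,\qquad \ep W^2\to\sigma^2,
\]
then $W$ converges in distribution to $N(0,\sigma^2)$.
\end{lemma}

\subsection{Consistency}

The test of \citet{han2025} and its change-point estimator are based on
\[
M(t)=\max\{Z_{\out,w}(t),|Z_{\out,d}(t)|,|\tilde Z_\inn(t)|\},\qquad
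\tilde Z_\inn(t)=\frac{Z_\inn(t)-\varrho_nZ_{\out,d}(t)}{\sqrt{1-\varrho_n^2}}.
\]
The scan range is $n_0\le t\le n_1$, where $n_0/n\to x_0$, $n_1/n\to x_1$ and $0<x_0<x_1<1$. Let $\widehat\tau$ be the smallest maximizer of $M$ on this range, and let $c_{\alpha,n}$ be the $(1-\alpha)$-quantile of the maximum under the permutation null distribution.

Suppose now that the individuals are independent, that the first $\tau$ have law $F_0$ and the rest have law $F_1$, and that $\tau/n\to\lambda\in(x_0,x_1)$. As usual for a permutation test, the graph is built without reference to the time labels, with any ties broken at random. The graph is now random, and the limits in Assumption~\ref{ass:1} are taken in probability.

\begin{assumption}\label{ass:2}
For $j=1,2$, the ratios $R_{\out,j}(\tau)/n$ and $R_{\inn,j}(\tau)/n$ converge in probability to constants $r_{\out,j}$ and $r_{\inn,j}$.
\end{assumption}

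With $p=\lambda$ and $q=1-\lambda$, define
\begin{gather*}
\kappa_w=\frac{qr_{\out,1}+pr_{\out,2}-pqb_1}{pq\sqrt{b_3/2}},\qquad
\kappa_d=\frac{r_{\out,1}-r_{\out,2}-(p-q)b_1}{\sqrt{pqb_2}},\\
\kappa_\perp=\frac1{\sqrt{1-\varrho^2}}\left(\frac{r_{\inn,1}-pb_4}{\sqrt{pqb_5}}-\varrho\kappa_d\right).
\end{gather*}
As in \citet{han2025}, these definitions presuppose that $b_2,b_3,b_5>0$ and $|\varrho|<1$.

\begin{assumption}\label{ass:3}
$\Lambda=\max\{\kappa_w,|\kappa_d|,|\kappa_\perp|\}>0$.
\end{assumption}

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, for every $\alpha\in(0,1)$,
\[
P\Big\{\max_{n_0\le t\le n_1}M(t)>c_{\alpha,n}\Big\}\to1,
\qquad\text{and}\qquad \widehat\tau-\tau=O_p(\sqrt n).
\]
In particular, $\widehat\tau/n\to\lambda$ in probability.
\end{theorem}
Section~\ref{pf:cons} contains the proof. The fourth assumption of \citet{han2025}, that $\max_u(D_u+D_{uu})^2\log n=o_p(n)$, is not needed.

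\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:gauss} uses only the zero sums \eqref{eq:zero} and bounds on the absolute row sums of the normalized arrays. It therefore applies unchanged when individuals have different, uniformly bounded, numbers of measurements.

Absolute row sums suit the sparse graphs of Condition~\ref{con:1}, but they ignore cancellation and are too crude for dense graphs. For those, the spectral condition of \citet{wu2026} is more general. Like the original theorem, Theorem~\ref{thm:gauss} concerns finite-dimensional distributions. Tightness of related processes is treated by \citet{chu2023} and \citet{wu2026}. We have not addressed the tail approximations or the skewness corrections of \citet{han2025}.

\appendix
\section{Proofs}\label{sec:proofs}

The letter $C$ denotes a positive constant that does not depend on $n$ and may change between occurrences.

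\subsection{Proof of Lemma~\ref{lem:cov}}\label{pf:cov}

Summing the rows of $h$ over $S$, and then over $S^c$, gives $2h(S)=-\sum_{u\in S,v\notin S}h_{uv}=2h(S^c)$ by \eqref{eq:zero}. Likewise $a(S)=-a(S^c)$ and $c(S)=-c(S^c)$. So each of our arrays $f$, of order $k$, satisfies
\begin{equation}\label{eq:comp}
f(S)=(-1)^kf(S^c).
\end{equation}
Summing the definition of $h_{uv}$ over the pairs in $S_t$, and over the pairs in $S_t^c$, shows that up to nonrandom terms
\[
R_{\out,1}(t)=h(S_t)+\frac{t-1}{n-2}\,a(S_t),\qquad
R_{\out,2}(t)=h(S_t)-\frac{n-t-1}{n-2}\,a(S_t).
\]
Hence $R_{\out,w}(t)$, $R_{\out,d}(t)$ and $R_{\inn,1}(t)$ differ by constants from $h(S_t)$, $a(S_t)$ and $c(S_t)$. These have mean zero because the entries of each array sum to zero.

For the covariances, let $f$ and $g$ have orders $j$ and $k$, and assume by symmetry that $s\le t$. A $j$-set $A$ and a $k$-set $B$ satisfy $A\subseteq S_s$ and $B\subseteq S_t^c$ with probability $\pi=(s)_j(n-t)_k/(n)_{j+k}$ if they are disjoint, and with probability zero otherwise. Using \eqref{eq:comp} twice,
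\begin{equation}\label{eq:oneline}
\ep\{f(S_s)g(S_t)\}=(-1)^k\ep\{f(S_s)g(S_t^c)\}=(-1)^k\pi\sum_Af_A\,g(A^c)=\pi\sum_Af_A\,g(A).
\end{equation}
If $j=k$, this is $K_k(s,t)\langle f,g\rangle$. If $j<k$, every $g(A)$ is an empty sum. If $j>k$, the last sum is $\sum_{u<v}h_{uv}(g_u+g_v)$, which vanishes by \eqref{eq:zero}. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}\label{pf:clt}

Relabel the variables so that $\epsilon_1\ge\epsilon_2\ge\dots\ge\epsilon_n$, and put
\[
X_v=\phi_v(U_v)+\sum_{u<v}\psi_{uv}(U_u,U_v),\qquad V=\sum_vX_v^2.
\]
The $X_v$ are martingale differences with sum $W$, so $\ep V=\ep W^2$. Also $|X_v|\le\epsilon_v$.

Change the value of one variable $U_u$, and mark the new quantities with primes. Only the $X_v$ with $v\ge u$ can change, and their absolute changes add up to at most $2\epsilon_u$. By the ordering, each of them is bounded by $\epsilon_u$. Therefore
\begin{equation}\label{eq:key}
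|V-V'|\le\sum_{v\ge u}|X_v+X_v'|\,|X_v-X_v'|\le4\epsilon_u^2.
\end{equation}
By independence, the $u$th increment of the martingale $\ep(V\mid U_1,\dots,U_u)$ obeys the same bound. Hence $\var(V)\le16\sum_u\epsilon_u^4\to0$, and $V\to\sigma^2$ in probability.

Fix $\theta\in\mathbb R$ and let $\Pi=\prod_v(1+i\theta X_v)$. Successive conditioning gives $\ep\Pi=1$, and $|\Pi|\le\exp(\theta^2\sum_v\epsilon_v^2/2)\le C$. Since $\log(1+iz)=iz+z^2/2+O(|z|^3)$ as $z\to0$,
\[
e^{i\theta W}=\Pi\,\exp\Big\{-\theta^2V/2+O\Big(\sum_v\epsilon_v^3\Big)\Big\},
\]
where $\sum_v\epsilon_v^3\to0$. Thus $e^{i\theta W}-\Pi e^{-\theta^2\sigma^2/2}$ is bounded and tends to zero in probability. Taking expectations gives $\ep e^{i\theta W}\to e^{-\theta^2\sigma^2/2}$. \qed

\subsection{Proof of Theorems~\ref{thm:gauss} and~\ref{thm:rho}}\label{pf:main}

\emph{Size of the arrays.} Conditions~\ref{con:1} and~\ref{con:2} give $\sum_uD_u^2=O(n)$. By \eqref{eq:zero}, $h$ is orthogonal to every array of the form $z_u+z_v$, and $D_{uv}-h_{uv}$ has this form. So
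\begin{equation}\label{eq:norm}
\|h\|^2=\sum_{u<v}h_{uv}D_{uv}
=\sum_{u<v}D_{uv}^2-\frac{\sum_uD_u^2}{n-2}+\frac{2|G_\out|^2}{(n-1)(n-2)},
\end{equation}
which is at least $|G_\out|-O(1)$ because the $D_{uv}$ are integers. The triangle inequality gives $\sum_{v\ne u}|h_{uv}|\le2D_u+4|G_\out|/(n-2)$, and $|c_u|\le\ell^2$. Hence
\[
\Delta_u:=|a_u|+|c_u|+\sum_{v\ne u}|h_{uv}|\le C(1+D_u).
\]
For large $n$ we conclude that
\begin{equation}\label{eq:size}
\min\{\|h\|^2,\|a\|^2,\|c\|^2\}\ge n/C,\qquad \sum_u\Delta_u^2\le Cn,
\end{equation}
while $\max_u\Delta_u=o(\sqrt n)$ by \eqref{eq:hub}.

\medskip
\emph{Passing to independent variables.} Put $Y_f(t)=f(S_t)/\|f\|$. By Lemma~\ref{lem:cov}, its covariance function is $K_k$, where $k$ is the order of $f$. Uniformly in $0\le s\le t\le n$,
\begin{equation}\label{eq:K}
K_k(s,t)=(s/n)^k(1-t/n)^k+O(1/n).
\end{equation}
Generate the ordering by sorting independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, and let $N_x=\#\{u:U_u\le x\}$. The ordering is independent of the order statistics, and therefore of the binomial variable $N_x$. Conditioning on $N_x$ and using \eqref{eq:K}, we obtain for $t=\lfloor nx\rfloor$
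\begin{equation}\label{eq:couple}
\begin{split}
\ep\{Y_f(N_x)-Y_f(t)\}^2&=\ep\{K_k(N_x,N_x)-2K_k(N_x,t)+K_k(t,t)\}\\
&\le C(\ep|N_x-t|+1)/n\to0.
\end{split}
\end{equation}
Let $\xi_u(x)=I\{U_u\le x\}-x$. Since $S_{N_x}=\{u:U_u\le x\}$, the zero sums \eqref{eq:zero} give the exact identities
\begin{equation}\label{eq:forms}
h(S_{N_x})=\sum_{u<v}h_{uv}\xi_u(x)\xi_v(x),\qquad
f(S_{N_x})=\sum_uf_u\xi_u(x)\quad(f=a,c).
\end{equation}

\medskip
\emph{The limit.} Let $W_0$ be a fixed finite linear combination of variables $Y_f(\lfloor nx\rfloor)$, and let $W$ be the same combination of the $Y_f(N_x)$. By Lemma~\ref{lem:cov} and \eqref{eq:K}, $\ep W_0^2$ has a limit $\sigma^2$. This uses Assumption~\ref{ass:1} only when both $a$ and $c$ occur, to ensure that $\varrho_n$ converges. By \eqref{eq:couple}, $W-W_0\to0$ in $L^2$, so $\ep W^2\to\sigma^2$ too.

By \eqref{eq:forms} and \eqref{eq:size}, $W$ has the form required in Lemma~\ref{lem:clt}, with $\epsilon_u\le C\Delta_u/\sqrt n$. Thus $\sum_u\epsilon_u^2=O(1)$ and $\max_u\epsilon_u\to0$. The lemma shows that $W$, and hence $W_0$, converges to $N(0,\sigma^2)$.

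By the Cram\'er--Wold device, the processes $Y_f(\lfloor nx\rfloor)$ under consideration converge jointly to centered Gaussian processes whose covariances are the limits of those given by Lemma~\ref{lem:cov}. The limit for $h$ is uncorrelated with the others, and so is independent of them. The standardization \eqref{eq:Z} divides by a factor tending to $\{x(1-x)\}^{k/2}$, which proves Theorem~\ref{thm:gauss}. For $x\le y$, the covariance after standardization is
\[
\frac{\{x(1-y)\}^k}{\{x(1-x)\,y(1-y)\}^{k/2}}=\left\{\frac{x(1-y)}{y(1-x)}\right\}^{k/2},
\]
with an extra factor $\varrho$ between the processes for $a$ and $c$. This proves Theorem~\ref{thm:rho}. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}\label{pf:cons}

One maximal inequality controls both the critical value and the estimator. It combines the classical reverse martingale property of $U$-statistics with Doob's inequality, which states that $\ep\max_{j\le J}L_j^2\le4\ep L_J^2$ for a square-integrable martingale $(L_j)$.

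\begin{lemma}\label{lem:max}
Fix $\delta>0$. Put a set $T$ of $m\ge\delta n\ge4$ individuals in uniformly random order, and let $T_j$ consist of the first $j$. For $f\in\{h,a,c\}$ of order $k$,
\[
\ep\max_{\delta n\le j\le m}\Big\{f(T_j)-\frac{(j)_k}{(m)_k}f(T)\Big\}^2\le C_\delta\sum_u\Delta_u^2,
\]
where $C_\delta$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Deleting a random member of $T_j$ retains a given $k$-subset with probability $(j-1)_k/(j)_k$. Hence $f(T_j)/(j)_k$ is a martingale as $j$ decreases from $m$ to $j_0=\lceil\delta n\rceil$. By Doob's inequality, the left side is at most $4\{(m)_k/(j_0)_k\}^2\var\{f(T_{j_0})\}$, and $(m)_k/(j_0)_k\le(2/\delta)^k$.

Expand the variance over pairs of $k$-sets $A,B\subseteq T$. Intersecting pairs contribute at most $\sum_u\Delta_u^2$. For a disjoint pair, the inclusion indicators have covariance $(j_0)_{2k}/(m)_{2k}-\{(j_0)_k/(m)_k\}^2$. This is at most $8/m$ in absolute value, since each factor $(j_0-i)/(m-i)$ lies in $[0,1]$ and is within $i/m$ of $j_0/m$. Disjoint pairs therefore contribute at most $(8/m)(\sum_{u\in T}\Delta_u)^2\le8\sum_u\Delta_u^2$.
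\end{proof}

\emph{The signal.} Assumption~\ref{ass:1} and \eqref{eq:norm} give $(\|h\|^2,\|a\|^2,\|c\|^2)/n\to(b_3/2,b_2,b_5)$ in probability. The permutation means of $R_{\out,1}(\tau)/n$, $R_{\out,2}(\tau)/n$ and $R_{\inn,1}(\tau)/n$ tend to $p^2b_1$, $q^2b_1$ and $pb_4$. By Assumption~\ref{ass:2} and \eqref{eq:Z}, the vector $(Z_{\out,w}(\tau),Z_{\out,d}(\tau),\tilde Z_\inn(\tau))/\sqrt n$ tends to $(\kappa_w,\kappa_d,\kappa_\perp)$. Thus
\begin{equation}\label{eq:signal}
M(\tau)/\sqrt n\to\Lambda>0\quad\text{in probability}.
\end{equation}
Assumption~\ref{ass:1} also implies that, for a fixed $C$ and with probability tending to one, the graph satisfies \eqref{eq:size} and $1-\varrho_n^2\ge1/C$. We apply Lemma~\ref{lem:max} conditionally on such a graph, with a fixed $\delta<\min(x_0,1-x_1)$. Its bound is then $O(n)$, and the denominators in \eqref{eq:Z} are at least $\sqrt n/C$ throughout the scan range.

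\medskip
\emph{Power.} Let $T$ contain all the individuals, so that $f(T)=0$. Lemma~\ref{lem:max} gives $\ep\max_{n_0\le t\le n_1}M(t)^2\le C$ under the permutation null distribution. By Markov's inequality, $c_{\alpha,n}\le\sqrt{C/\alpha}$. Since $\tau$ is eventually in the scan range, \eqref{eq:signal} shows that the power tends to one.

\medskip
\emph{Location.} Shuffle the first $\tau$ individuals uniformly, and do the same with the last $n-\tau$. This preserves the law of the matrix $(D_{uv})$, and hence of $\widehat\tau$, and leaves the statistics at $\tau$ unchanged. Apply Lemma~\ref{lem:max} to $S_\tau$ and, using \eqref{eq:comp}, to $S_\tau^c$ read backwards. Uniformly over the scan range,
\[
f(S_t)=\frac{K_k(t,\tau)}{K_k(\tau,\tau)}f(S_\tau)+O_p(\sqrt n).
\]
Each statistic $Z$ in \eqref{eq:Z} therefore satisfies $Z(t)=\gamma_k(t)Z(\tau)+O_p(1)$ uniformly, where, with $s=\min(t,\tau)$ and $s'=\max(t,\tau)$,
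\[
0\le\gamma_k(t)=\left\{\frac{(s)_k(n-s')_k}{(s')_k(n-s)_k}\right\}^{1/2}\le\Big(\frac s{s'}\Big)^{1/2}\le1-\frac{|t-\tau|}{2n}.
\]
By linearity, the same holds for $\tilde Z_\inn$ with $k=1$. As $M(\tau)\ge0$, it follows that
\[
M(t)\le\Big(1-\frac{|t-\tau|}{2n}\Big)M(\tau)+O_p(1)
\]
uniformly over the scan range. Since $M(\widehat\tau)\ge M(\tau)$, we obtain $|\widehat\tau-\tau|\,M(\tau)=O_p(n)$. Now \eqref{eq:signal} gives $\widehat\tau-\tau=O_p(\sqrt n)$. \qed

\begin{thebibliography}{99}

\bibitem[Bhattacharya et~al.(2022)]{bfy2022}
Bhattacharya, B.~B., Fang, X. and Yan, H. (2022). Normal approximation and fourth moment theorems for monochromatic triangles. \emph{Random Structures \& Algorithms} 60, 25--53. arXiv:2004.05732.

\bibitem[Chatterjee(2008)]{chatterjee2008}
Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability} 36, 1584--1610.

\bibitem[Chen and Zhang(2015)]{chen2015}
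Chen, H. and Zhang, N. (2015). Graph-based change-point detection. \emph{Annals of Statistics} 43, 139--176.

\bibitem[Chu and Chen(2019)]{chu2019}
Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. \emph{Annals of Statistics} 47, 382--414.

\bibitem[Chu and Chen(2023)]{chu2023}
Chu, L. and Chen, H. (2023). On the tightness of graph-based statistics. arXiv:2303.00136.

\bibitem[Daniels(1944)]{daniels1944}
Daniels, H.~E. (1944). The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika} 33, 129--135.

\bibitem[Efron and Stein(1981)]{efron1981}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.

\bibitem[Friedman and Rafsky(1979)]{friedman1979}
Friedman, J.~H. and Rafsky, L.~C. (1979). Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Annals of Statistics} 7, 697--717.

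\bibitem[H\'ajek(1960)]{hajek1960}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} 5, 361--374.

\bibitem[Han et~al.(2025)]{han2025}
Han, S., Zhang, J. and Song, H. (2025). Change-point detection with multivariate repeated measures. arXiv:2511.18432. Numbering refers to the version dated September 2026.

\bibitem[Janson(2023)]{janson2023}
Janson, S. (2023). Uncovering a graph. arXiv:2312.13823.

\bibitem[McLeish(1974)]{mcleish1974}
McLeish, D.~L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2, 620--628.

\bibitem[Pham et~al.(1989)]{pham1989}
Pham, D.~T., M\"ocks, J. and Sroka, L. (1989). Asymptotic normality of double-indexed linear permutation statistics. \emph{Annals of the Institute of Statistical Mathematics} 41, 415--427.

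\bibitem[Sz\'ekely and Rizzo(2014)]{szekely2014}
Sz\'ekely, G.~J. and Rizzo, M.~L. (2014). Partial distance correlation with methods for dissimilarities. \emph{Annals of Statistics} 42, 2382--2412.

\bibitem[Wu et~al.(2026)]{wu2026}
Wu, C., Cai, Z., Chen, H. and Zhou, D. (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.

\bibitem[Zhu and Chen(2021)]{zhu2021}
Zhu, Y. and Chen, H. (2021). Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446.

\end{thebibliography}

\end{document}
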